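# Fractional Online-to-Batch Conversions for Acceleration and Universality in Monotone Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly monotone variational inequalities. They range from convex minimization, where a condition number $\kappa=L/\mu$ costs $\sqrt\kappa$ oracle calls, to zero-sum games, where it costs $\kappa$. We determine the complexity of the whole range up to a subpolynomial factor. Let $\Omega\subset\mathbb C$ be any convex region containing the numerical ranges of the Jacobians of the operator, and let $\varphi(r)$ be the half-angle under which $\Omega$ is seen from the point $-r$. The complexity is governed by
$$\Gamma(\Omega)=\exp\Big(\int_\mu^L\frac{\pi}{2\pi-2\varphi(r)}\,\frac{dr}{r}\Big).$$
*(i)* We introduce *fractional online-to-batch conversions*, which interpolate between the vanilla and stabilized conversions and accelerate online gradient descent without an objective function. *(ii)* Nesting them gives one parameter-free algorithm that reaches accuracy $\varepsilon$ with $\Gamma(\Omega)\kappa^{o(1)}\log(1/\varepsilon)$ calls, simultaneously for every $\Omega$. *(iii)* Every deterministic algorithm needs $\Gamma(\Omega)\kappa^{-o(1)}\log(1/\varepsilon)$ calls, even when $\Omega$ is known and the problem is an unconstrained linear system with a normal matrix. Thus nonlinearity, constraints and ignorance of $\Omega$ together cost only a factor $\kappa^{o(1)}$.

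## 1 Introduction

Given a nonempty closed convex set $\mathcal X\subseteq\mathbb R^d$ and a strongly monotone operator $F$, we consider the problem
$$\text{find } x^\star\in\mathcal X\ \text{ such that }\ \langle F(x^\star),x-x^\star\rangle\ge0\ \text{ for all }x\in\mathcal X.\tag{1}$$
It includes convex minimization, convex-concave saddle points and equilibria of monotone games. We count the evaluations of $F$ needed to shrink the distance to $x^\star$ by a factor $\varepsilon$.

### 1.1 Acceleration beyond Minimization

If $F$ is a gradient, $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations suffice [Nesterov, 1983]. For general $F$, the extragradient method uses $O(\kappa\log(1/\varepsilon))$ [Tseng, 1995].

For *linear* operators, the cases in between are well understood. The rate is set by polynomial approximation on a region of the complex plane, and any convex region containing the numerical range gives a valid rate [Eiermann, 1993; Driscoll et al., 1998; Beckermann, 2005]. Azizian et al. [2020] carried this view to games, but for nonlinear operators their spectral guarantees hold only near the solution.

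Published *global* accelerated rates rely on extra structure. Some methods need a decomposition of $F$ into a gradient and a remainder, with an oracle for each part [Chen et al., 2017; Jin et al., 2022]. Wang and Li [2020] use the block structure of a saddle function, and their bound was recently shown to be tight up to logarithms [arXiv:2612.50851]. In each case, acceleration is applied to some convex function.

### 1.2 Online-to-Batch Conversion and Optimism

An online-to-batch (O2B) conversion feeds oracle answers to an online learner and builds the next query from the learner's decisions. The vanilla conversion queries the latest decision, and the stabilized conversion queries an average [Cutkosky, 2019].

Yan, Zhao and Zhou [2025] showed that the optimism needed for acceleration can be placed in the conversion, leaving plain online gradient descent (OGD) as the learner. They noted that optimism also repairs the cycling of learning dynamics in games [Mertikopoulos et al., 2018], and suggested that one principle underlies both effects.

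This raises a concrete question: *can one conversion-based method be optimal for minimization, for games, and for everything in between?* The accelerated conversions above telescope function values, which a general operator does not have.

### 1.3 Our Contributions

We answer the question affirmatively, up to a factor $\kappa^{o(1)}$.

- **A conversion without an objective.** We define conversions of real order $\beta$, where order 1 is vanilla and order 2 is stabilized. Their analysis replaces function values by an integral over a surface spanned by the trajectory (Theorem 1).
- **A universal algorithm for every convex region.** Our main result is a parameter-free method with complexity $\Gamma(\Omega)\kappa^{o(1)}\log(1/\varepsilon)$. It holds globally, for nonlinear operators and arbitrary convex constraints (Theorem 2).
- **A matching lower bound.** For every $\Omega$, normal linear systems already require this many evaluations, up to $\kappa^{o(1)}$ (Theorem 3).

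**Table 1.** Values of $\Gamma(\Omega)$ up to constant factors, for $B\le L$. One algorithm attains all of them up to $\kappa^{o(1)}$. The last column gives the published guarantees at this rate for nonlinear operators that we know of.

| Region $\Omega$ | $\Gamma(\Omega)$ | Published guarantee |
|---|---|---|
| Segment $[\mu,L]$ | $\sqrt\kappa$ | global [Nesterov, 1983] |
| Disc with diameter $[\mu,L]$ | $\kappa$ | global [Tseng, 1995] |
| Rectangle $[\mu,L]\times[-B,B]$ | $\sqrt\kappa+\sqrt{LB}/\mu$ | saddle operators [Wang and Li, 2020] |
| Ellipse inscribed in that rectangle | $\sqrt\kappa+B/\mu$ | local [Azizian et al., 2020] |
| Sector with apex $\mu$ and half-angle $\varphi$ | $\kappa^{\pi/(2\pi-2\varphi)}$ | none |
| Spiral hull (Appendix C) | $\kappa^{\ln2+o(1)}$ | none |

**Organization.** Section 2 fixes the setting. Section 3 states the algorithms and theorems. Section 4 relates them to earlier methods, and Section 5 concludes. The appendices contain the proofs.

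## 2 Preliminary

### 2.1 Notations and Assumptions

**Notations.** Norms are Euclidean and logarithms are natural. We write $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$ and $N_{\mathcal X}$ for its normal cone. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ refer to absolute constants.

The numerical range of a real matrix $J$ is $W(J)=\{w^*Jw:w\in\mathbb C^d,\ \|w\|=1\}$. For $w=u+iv$ with $u,v$ real,
$$w^*Jw=\langle Ju,u\rangle+\langle Jv,v\rangle+i\big(\langle Jv,u\rangle-\langle Ju,v\rangle\big).\tag{2}$$
The real part measures curvature and the imaginary part measures rotation.

**Assumption 1 (Region).** The set $\Omega\subset\mathbb C$ is compact, convex and symmetric about the real axis. It satisfies $\mu=\min_{z\in\Omega}\operatorname{Re}z>0$. With $L=\max_{z\in\Omega}|z|$, we have $\kappa=L/\mu\ge16$.

**Assumption 2 (Operator).** The map $F:\mathbb R^d\to\mathbb R^d$ is Lipschitz, and $W(\nabla F(x))\subseteq\Omega$ for almost every $x$.

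These assumptions imply that $\mu\in\Omega$, and that $F$ is $\mu$-strongly monotone and $2L$-Lipschitz. Every strongly monotone Lipschitz operator satisfies them for some $\Omega$. Define
$$\varphi(r)=\max_{z\in\Omega}|\arg(z+r)|,\qquad\alpha(\varphi)=\frac{\pi}{2\pi-2\varphi},\qquad\Gamma(\Omega)=\exp\int_\mu^L\alpha(\varphi(r))\frac{dr}r.$$
The angle $\varphi(r)$ is nonincreasing in $r$. On $[0,\pi/2]$, the function $\alpha$ is $(2/\pi)$-Lipschitz and increases from $1/2$ to $1$.

### 2.2 Sectorial Maps and Resolvents

A Lipschitz map $G$ is *$\varphi$-sectorial*, for $\varphi\in[0,\pi/2]$, if $W(\nabla G(x))$ lies in the closed cone $\{|\arg z|\le\varphi\}$ for almost every $x$. It is *firmly nonexpansive* if $\langle G(x)-G(y),x-y\rangle\ge\|G(x)-G(y)\|^2$ for all $x,y$.

For $r>0$, let $R_r(c)$ be the solution of (1) with $F$ replaced by $F+r(\cdot-c)$. We use the standard facts [Rockafellar, 1976] that a resolvent of a maximal monotone operator, and the identity minus it, are firmly nonexpansive. In our setting they give, together with strong monotonicity,
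$$\|R_r(c)-x^\star\|\le\tfrac{r}{r+\mu}\|c-x^\star\|,\qquad\tfrac{\mu}{r+\mu}\|c-x^\star\|\le\|c-R_r(c)\|\le\|c-x^\star\|.\tag{3}$$
The next lemma isolates the part of the problem between the scales $r$ and $Qr$.

**Lemma 1.** *For $r>0$, $Q>1$ and $c\in\mathbb R^d$, the map*
$$G(x)=x-R_{Qr}\big(x+(c-x)/Q\big)\tag{4}$$
*is firmly nonexpansive, $(1/Q)$-strongly monotone and $\varphi(r)$-sectorial. Its zero is $R_r(c)$.*

## 3 Fractional Conversions for Acceleration and Universality

### 3.1 Acceleration on a Single Scale

The learner is OGD on the losses $\langle g_t,w\rangle+\|w-x_0\|^2/(2\Lambda)$. The conversion of order $\beta$ combines its decisions with weights $\lambda_k$ defined by
$$\sum_{k\ge0}\lambda_kz^k=\Big(\frac{1-\rho}{1-\rho z}\Big)^{\beta-1}.$$
Order 1 returns the latest decision, and order 2 returns an exponential moving average. Below, $c_0\le1$ is a small and $C_0\ge1$ a large absolute constant, both fixed in Appendix B.1.

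> **Algorithm 1: Fractional O2B Conversion with OGD**
>
> **Input:** starting point $x_0$, ratio $Q\ge16$, angle $\varphi$.
>
> 1. Set $\nu=1/\log Q$, $\ \beta=2-2\varphi/\pi-\nu$, $\ \eta=c_0\nu^5$, $\ \gamma=\frac12\big(\frac{\eta}{3Q}\big)^{1/\beta}$.
> 2. Set $\rho=e^{-2\gamma}$, $\ \Lambda=\eta(1-\rho)^{-\beta}$, $\ T=\lceil C_0\gamma^{-1}\log Q\rceil$, $\ w_0=x_0$.
> 3. For $t=0,\dots,T-1$:
>    - obtain an estimate $g_t$ of $G(x_t)$;
>    - learner: $w_{t+1}=\rho w_t+(1-\rho)(x_0-\Lambda g_t)$;
>    - conversion: $x_{t+1}=x_0+\sum_{k=0}^{t}\lambda_k(w_{t+1-k}-x_0)$.
>
> **Output:** $x_T$.

**Theorem 1.** *Let $G$ be firmly nonexpansive, $(1/Q)$-strongly monotone and $\varphi$-sectorial, with zero $x_G$. Suppose that $\|g_t-G(x_t)\|\le Q^{-C_0}\|G(x_t)\|$ for all $t$. Then Algorithm 1 satisfies*
$$\|x_T-x_G\|\le\tfrac12\|x_0-x_G\|,\qquad T\lesssim Q^{\alpha(\varphi)}\log^{11}Q.$$

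### 3.2 Universality to All Convex Regions

One angle cannot describe a general region. The spiral hull in Table 1, for example, fits in no sector narrower than $\pi/2-o(1)$, so a single conversion would give only $\kappa^{1-o(1)}$.

We therefore use a different order at each scale. With $e_1$ a unit vector, set
$$r_0=\|F(x_0+e_1)-F(x_0)\|\in[\mu,2L],\qquad Q_j=(|j|+4)^{|j|+4},\qquad r_{j+1}=Q_jr_j\quad(j\in\mathbb Z).$$
Level $j$ computes $R_{r_j}$ by running Algorithm 1 on the map (4), which it evaluates by calling level $j+1$. Each level certifies its own answer, so it can search for its angle.

> **Algorithm 2: $\mathrm{Solve}(j,c,w,\delta)$**, which approximates $R_{r_j}(c)$ from the warm start $w$
>
> 1. Let $n=\lceil\log_2(8/\delta)\rceil$, $y_0=w$, and $y_{i+1}=\Pi_{\mathcal X}[c-F(y_i)/r_j]$ for $i<n$. If $\|F(y_n)-F(y_{n-1})\|\le\frac\delta2r_j\|y_n-w\|$, return $y_n$.
> 2. Define $g(x)=x-\mathrm{Solve}\big(j+1,\ x+(c-x)/Q_j,\ x,\ Q_j^{-C_0}\big)$.
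> 3. For $i=1,\dots,\lceil\log Q_j\rceil$:
>    - set $\varphi=i\pi/(2\lceil\log Q_j\rceil)$;
>    - starting at $w$, apply Algorithm 1 with $(Q_j,\varphi)$ and oracle $g$ a total of $\lceil\log_2(4Q_j^2/\delta)\rceil$ times in succession, obtaining $y$;
>    - if $\|g(y)\|\le\frac{\delta}{2Q_j}\|g(w)\|$, return $y$.

> **Algorithm 3: Universal Method**
>
> Set $z=x_0$. For phases $j=0,-1,-2,\dots$:
>
> 1. Let $y=\mathrm{Solve}(j,z,z,\frac1{16})$.
> 2. Let $y'=\mathrm{Solve}(j,y,y,\frac1{16})$. If $\|y'-y\|\le\frac12\|y-z\|$, set $(z,y)\leftarrow(y,y')$ and repeat this step. Otherwise start the next phase.
>
> **Output at any time:** $\Pi_{\mathcal X}[z]$.

**Theorem 2 (Main result).** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1/2]$, the output $\hat x$ of Algorithm 3 satisfies $\|\hat x-x^\star\|\le\varepsilon\|x_0-x^\star\|$ at all times after*
$$\Gamma(\Omega)\cdot\exp\big(C\sqrt{\log\kappa\,\log\log\kappa}\big)\cdot\log(1/\varepsilon)$$
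*evaluations of $F$. The algorithm uses at most one projection per evaluation, and it is not given $\Omega$, $\mu$, $L$ or $\varepsilon$.*

**Remark 1 (Other resources).** Every run of Algorithm 1 inside Algorithm 3 has length $\kappa^{o(1)}$. The method therefore stores $\kappa^{o(1)}$ vectors, and its number of vector operations obeys the same bound with a larger $C$.

### 3.3 Optimality for Every Region

**Theorem 3.** *Let $\Omega$ satisfy Assumption 1 and let $\varepsilon\in(0,1)$. Consider a deterministic algorithm that may depend on $\Omega$ and may query arbitrary points. Suppose that, in every dimension, it achieves $\|\hat x-x^\star\|\le\varepsilon\|x^\star\|$ with $T$ queries on every operator $F(x)=A(x-x^\star)$, where $A$ is real and normal with spectrum in $\Omega$. Then*
$$T\ge\Gamma(\Omega)\cdot\exp\big(-C\sqrt{\log\kappa}\big)\cdot\log(1/\varepsilon).$$

The numerical range of a normal matrix is the convex hull of its spectrum, so these instances satisfy Assumption 2. Algorithm 3 is thus within $\kappa^{o(1)}$ of the best linear solver designed for $\Omega$.

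## 4 Discussions of Conversion-based Methods

### 4.1 Comparing Algorithm 1 with Optimistic Methods

Call $2-2\varphi/\pi$ the *critical order*. For games ($\varphi=\pi/2$) it equals 1, and the conversion is gradient descent with an anchor at $x_0$. For minimization ($\varphi=0$) it equals 2, and the conversion is the anchored heavy-ball method
$$x_{t+1}=x_t+\rho^2(x_t-x_{t-1})-(1-\rho)^2(x_t-x_0)-\eta g_t.$$
Without anchors, these are the two classical failures: gradient dynamics do not converge in bilinear games, and heavy ball misses Nesterov's rate [Goujaud et al., 2025; Ma and Zhang, 2026].

Algorithm 1 stays below the critical order by $\nu$. Write $(1-z)^\nu=1-\sum_{k\ge1}b_kz^k$, where every $b_k>0$. Comparing generating functions shows that lowering the order by $\nu$ is the same as keeping the critical order and replacing $g_t$ by
$$g_t+(1-\rho)^{-\nu}\sum_{k\ge1}b_k\rho^k\,(g_t-g_{t-k}),\qquad g_s=0\text{ for }s<0.$$
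This is an optimistic correction that uses differences at all lags. Its form does not depend on $\varphi$, which gives a precise version of the common principle suggested by Yan et al. [2025].

### 4.2 Comparing the Analysis with Previous Techniques

The proofs draw on several known ideas.

- The weights come from discretized fractional calculus [Lubich, 1986]. Kernels of a similar shape accelerate stochastic gradient descent on quadratics [Yarotsky, 2025].
- Lemma 3 is an integral quadratic constraint in the tradition of Zames and Falb [1968] and Lessard et al. [2016]. We apply it through the homotopy argument of Megretski and Rantzer [1997].
- Representing a multiplier by an extension to a half-plane follows Caffarelli and Silvestre [2007] and Kwaśnicki [2022]. Here the two tangent vectors of the extension form one complex vector, to which the numerical range condition applies.
- Recursion with subpolynomial overhead appears in the algorithm of Wang and Li [2020] for quadratic games.
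- The lower bound combines classical potential theory with a resisting oracle as in Nemirovsky [1992].

## 5 Conclusion

Up to a factor $\kappa^{o(1)}$, the numerical-range theory of linear solvers holds globally for nonlinear, constrained, strongly monotone problems. A single parameter-free method built from fractional conversions attains it.

Two gaps remain. We do not know whether the subpolynomial overhead can be removed, and the lower bound covers only deterministic algorithms. The result concerns asymptotic complexity, and we have not optimized constants or run experiments.

## Appendix A: Useful Properties of Sectorial Maps

The matrices whose numerical range lies in a given sector form a closed convex cone. Hence a Lipschitz map is $\varphi$-sectorial if and only if all its mollifications are. In particular, the property passes to pointwise limits of uniformly Lipschitz maps.

### A.1 Proof of Lemma 1

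Let $H=(F+r(\cdot-c))/((Q-1)r)$, which is $\varphi(r)$-sectorial. We have the identity
$$Qr\big(y-x-(c-x)/Q\big)=r(y-c)+(Q-1)r(y-x).$$
It shows that $G=I-(I+H+N_{\mathcal X})^{-1}$. So $G$ is firmly nonexpansive, with zero $R_r(c)$. By (4), $I-G$ is $(1-1/Q)$-Lipschitz, which gives the strong monotonicity.

For sectoriality, let $H_n=H+n(I-\Pi_{\mathcal X})$. The added term is the gradient of a smooth convex function, so $H_n$ is $\varphi(r)$-sectorial. The map $I+H_n$ is a bi-Lipschitz bijection. Therefore $G_n=I-(I+H_n)^{-1}$ has, almost everywhere, a Jacobian $J(I+J)^{-1}$ with $W(J)$ in the sector. For $w=(I+J)v$,
$$w^*J(I+J)^{-1}w=v^*Jv+\|Jv\|^2,$$
which lies in the sector. So each $G_n$ is $\varphi(r)$-sectorial and 1-Lipschitz.

It remains to show that $G_n\to G$ pointwise. Write $x=y+H(y)+\xi=y_n+H(y_n)+\xi_n$, where $\xi\in N_{\mathcal X}(y)$ and $\xi_n=n(y_n-\Pi_{\mathcal X}y_n)\in N_{\mathcal X}(\Pi_{\mathcal X}y_n)$. Monotonicity of $H$, and then of $N_{\mathcal X}$, gives
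$$\|y_n-y\|^2\le\langle\xi-\xi_n,y_n-y\rangle\le\langle\xi-\xi_n,\xi_n\rangle/n\le\|\xi\|^2/(4n).\qquad\square$$

### A.2 An Inequality along Curves

Fix $\gamma\in(0,1/2]$ and put
$$a=\sin\varphi,\qquad b=\cos\varphi,\qquad m(\omega)=\sqrt{a^2\omega^2+\gamma^2}+ib\omega,\qquad s=|m(\omega)|=\sqrt{\omega^2+\gamma^2}.$$
Fourier transforms use the kernel $e^{-i\omega t}$. We write $\mathcal M$ for the Fourier multiplier with symbol $m$.

**Lemma 2.** *If $G$ is $\varphi$-sectorial and $G(0)=0$, then every $p\in H^1(\mathbb R;\mathbb R^d)$ satisfies*
$$\int_{\mathbb R}\big\langle\mathcal Mp(t),\ e^{\gamma t}G(e^{-\gamma t}p(t))\big\rangle\,dt\ge0.$$

*Proof.* The integral is continuous in $p\in H^1$, so we may take $p$ to be Schwartz. By mollifying $G$, subtracting the value at $0$ and using dominated convergence, we may take $G$ to be smooth. The case $\varphi=0$ follows by letting $\varphi\downarrow0$, so assume $a>0$.

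Define $\sigma(\omega)\ge\gamma$ by $a\sigma=b\gamma+\sqrt{a^2\omega^2+\gamma^2}$. It solves
$$a(\sigma^2-\omega^2-\gamma^2)-2b\gamma\sigma=0.\tag{5}$$
For $y\ge0$, let $P(\cdot,y)$ have Fourier transform $e^{-\sigma(\omega)y}\hat p(\omega)$. This function is real, and it decays rapidly in $(t,y)$ together with its derivatives. Consider the surface $Z=e^{-\gamma t}P$ and the fields
$$U=e^{2\gamma t}(aZ_t+bZ_y),\qquad V=e^{2\gamma t}(aZ_y-bZ_t).$$
Their divergence is
$$U_t+V_y=e^{2\gamma t}\big[a(Z_{tt}+Z_{yy})+2\gamma(aZ_t+bZ_y)\big].$$
On the mode $e^{(i\omega-\gamma)t-\sigma y}$, the bracket acts as multiplication by the left side of (5). Hence $U_t+V_y=0$.

Apply (2) with $J=\nabla G(Z)$ and $w=Z_t+iZ_y$. Sectoriality gives
$$\langle\partial_tG(Z),U\rangle+\langle\partial_yG(Z),V\rangle=e^{2\gamma t}\big(a\operatorname{Re}w^*Jw-b\operatorname{Im}w^*Jw\big)\ge0.$$
Integrate over the half-plane $y>0$ and integrate by parts. Since $\|G(Z)\|\le\operatorname{Lip}(G)\,e^{-\gamma t}\|P\|$, the terms at infinity vanish. What remains is $-\int\langle G(Z),V\rangle|_{y=0}\,dt\ge0$.

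At $y=0$ we have $-V=e^{\gamma t}\mathcal Mp$, because $a\sigma+b(i\omega-\gamma)=m(\omega)$. $\square$

### A.3 An Inequality along Sequences

An algorithm sees $G$ only at its queries. We apply Lemma 2 to a curve that rests at each query and moves quickly between them.

**Lemma 3.** *Let $G$ be firmly nonexpansive and $\varphi$-sectorial with $G(0)=0$, and let $h\in(0,1/4]$. There is a function $M$ on $[-\pi,\pi]$ with $|M-m|\lesssim s^2\log(1/h)$ such that the following holds. For every $p\in\ell^2(\mathbb Z;\mathbb R^d)$ and $q_n=e^{\gamma n}G(e^{-\gamma n}p_n)$,*
$$\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\operatorname{Re}\big(M\,\hat q^*\hat p\big)-\frac{s^2}3\|\hat q\|^2\Big)d\omega\ \ge\ -C\sqrt h\,\|p\|_2^2.$$

*Proof.* By continuity we may assume that $p$ has finite support. Put $x_n=e^{-\gamma n}p_n$ and $\Delta p_n=p_n-e^\gamma p_{n-1}=e^{\gamma n}(x_n-x_{n-1})$. Define $\Delta q_n$ in the same way.

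**Interpolation.** Let $\chi=\mathbf 1_{[-1/2,1/2]}*h^{-1}\mathbf 1_{[-h/2,h/2]}$ and $x(t)=\sum_nx_n\chi(t-n)$. Let $I_n$ be the interval of length $h$ centered at $n-1/2$. The curve $x(t)$ moves linearly from $x_{n-1}$ to $x_n$ on $I_n$, and it is constant between these intervals. With $\chi_\gamma(t)=e^{\gamma t}\chi(t)$, set
$$\bar p(t)=\sum_np_n\chi_\gamma(t-n)=e^{\gamma t}x(t),\qquad\bar q(t)=\sum_nq_n\chi_\gamma(t-n),\qquad E(t)=e^{\gamma t}G(x(t))-\bar q(t).$$
Lemma 2 gives
$$\int\langle\mathcal M\bar p,\bar q\rangle+\int\langle\mathcal M\bar p,E\rangle\ge0.\tag{6}$$

**The main term.** The first integral equals $\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}(M_0\hat q^*\hat p)$, where
$$M_0(\omega)=\sum_{j\in\mathbb Z}m(\omega+2\pi j)\,|\hat\chi_\gamma(\omega+2\pi j)|^2,\qquad\hat\chi_\gamma(\xi)=\operatorname{sinc}\tfrac{\xi+i\gamma}2\ \operatorname{sinc}\tfrac{h(\xi+i\gamma)}2,$$
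and $\operatorname{sinc}z=\sin z/z$. The term $j=0$ is $m(\omega)+O(s^2)$. For $j\ne0$, periodicity gives $|\sin\frac{\omega+2\pi j+i\gamma}2|\lesssim s$, so the term is $O\big(s^2|j|^{-1}\min\{1,(hj)^{-2}\}\big)$. Thus $|M_0-m|\lesssim s^2\log(1/h)$.

**The error term.** The function $E$ vanishes outside the intervals $I_n$. For $t\in I_n$,
$$\|E(t)\|\le\|\Delta p_n\|,\qquad|\langle E(t),\Delta p_n\rangle|\le\langle\Delta q_n,\Delta p_n\rangle.\tag{7}$$
The first bound holds because $G$ is 1-Lipschitz. For the second, take inner products with $x_n-x_{n-1}$. By monotonicity, the values for $G(x(t))$ and for $e^{-\gamma t}\bar q(t)$ both lie between those for $G(x_{n-1})$ and $G(x_n)$.

Let $\mathcal H$ be the Hilbert transform. Then $\mathcal M=(a\mathcal H+b)\partial_t+\mathcal R$, where $a\mathcal H+b$ is an isometry of $L^2$ and $\|\mathcal R\|\le\gamma$. Also,
$$\bar p'=\gamma\bar p+\sum_l\Delta p_l\,\phi_l,\qquad\phi_l(t)=h^{-1}e^{\gamma(t-l)}\mathbf 1_{I_l}(t).$$
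Here $\|\phi_l\|_{L^2}\le h^{-1/2}$, and $\int\phi_l=\theta\le1$ does not depend on $l$. We split $\int\langle\mathcal M\bar p,E\rangle$ into three parts.

1. The function $\gamma(a\mathcal H+b)\bar p+\mathcal R\bar p$ contributes $O(\sqrt h\|p\|_2^2)$, since $\|E\|_{L^2}\lesssim\sqrt h\|p\|_2$.
2. On $I_n$, the term $l=n$ contributes at most $\langle\Delta q_n,\Delta p_n\rangle\sqrt h\,\|\phi_n\|_{L^2}\le\langle\Delta q_n,\Delta p_n\rangle$, by (7) and Cauchy–Schwarz.
3. On $I_n$ and for $l\ne n$, we have $(a\mathcal H+b)\phi_l=\frac{a\theta}{\pi(n-l)}+O((n-l)^{-2})$. Convolution with $1/n$ is bounded on $\ell^2$ by Hilbert's inequality, and so is convolution with $1/n^2$. These terms therefore contribute $O(h\|p\|_2^2)$ in total.

**Conclusion.** Substituting into (6) gives
$$\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}(M_0\hat q^*\hat p)+\sum_n\langle\Delta q_n,\Delta p_n\rangle\ge-C\sqrt h\|p\|_2^2.$$
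Add the inequality $\sum_n\langle\Delta q_n,\Delta p_n\rangle\ge\sum_n\|\Delta q_n\|^2$, which is firm nonexpansiveness. The operator $\Delta$ has symbol $1-e^{\gamma-i\omega}$, and $s^2/3\le|1-e^{\gamma-i\omega}|^2\lesssim s^2$. The lemma follows with $M=M_0+2|1-e^{\gamma-i\omega}|^2$. $\square$

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 1

We have $\nu\le1/2$, $\beta\in[1/2,2]$ and $1/\beta\le\alpha(\varphi)+2\nu$. Once $c_0$ is fixed, this gives $1/\gamma\lesssim Q^{\alpha(\varphi)}\log^{10}Q$, and hence the bound on $T$. Since $1-\rho\le2\gamma$, we also have $\Lambda\ge3Q$.

Eliminating $w_t$ from Algorithm 1 yields
$$x_t=x_0-\sum_{j=1}^tk_jg_{t-j},\qquad\sum_{j\ge1}k_jz^j=\eta z(1-\rho z)^{-\beta}.\tag{8}$$
The coefficients satisfy $k_j\ge0$ and $\sum_jk_j=\Lambda$. Let $\mathcal K$ be convolution with $(e^{\gamma j}k_j)_{j\ge1}$. Its symbol is
$$K(\omega)=\eta e^{\gamma-i\omega}(1-e^{-\gamma-i\omega})^{-\beta},\qquad\text{and}\qquad\|\mathcal K\|\le K(0)\lesssim\gamma^{-2}.$$

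**Step 1: the phase condition.** Take $M$ from Lemma 3 with $h=c_1\gamma^{12}$. The absolute constant $c_1$ is fixed in Step 2, independently of $c_0$. We claim that, for small $c_0$,
$$\operatorname{Re}(MK)\ge-s^2/6\quad\text{on }[-\pi,\pi].\tag{9}$$

By conjugation symmetry, take $\omega\ge0$. Write $\gamma+i\omega=se^{i\vartheta}$, so that $\arg m=\arcsin(b\sin\vartheta)$. This function of $\vartheta\in[0,\pi/2]$ is concave. It equals $0$ at $0$ and $\pi/2-\varphi$ at $\pi/2$. Hence
$$(1-2\varphi/\pi)\vartheta\le\arg m\le\vartheta.$$
It follows that $-\nu\vartheta\le\beta\vartheta-\arg m\le(1-\nu)\vartheta$, and therefore
$$\operatorname{Re}\big(m\,(\gamma+i\omega)^{-\beta}\big)\ge s^{1-\beta}\sin(\nu\pi/2)\ge\nu s^{1-\beta}.$$

Now use $K=\eta(\gamma+i\omega)^{-\beta}(1+O(s))$ and the bound on $M-m$. With $\ell=C\log(1/h)\ge1$, we get
$$\operatorname{Re}(MK)\ge\eta s^{1-\beta}(\nu-\ell s).$$
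The right side is nonnegative for $s\le\nu/\ell$. For larger $s$, it is at least $-\eta\ell^3\nu^{-2}s^2$. Since $\ell\lesssim(1+\log(1/c_0))/\nu$, we have $\eta\ell^3\nu^{-2}\lesssim c_0(1+\log(1/c_0))^3$. A small $c_0$ thus gives (9).

**Step 2: an a priori bound.** Let $x^\circ$ solve $x^\circ+\Lambda G(x^\circ)=x_0$. Define
$$G^\circ(v)=G(x^\circ+v)-G(x^\circ),\qquad\mathcal N(p)_t=e^{\gamma t}G^\circ(e^{-\gamma t}p_t).$$
Fix $\tau\in[0,1]$ and $p\in\ell^2$, and put $q=\tau\mathcal N(p)$ and $f=p+\mathcal Kq$. The map $\tau G^\circ$ satisfies the hypotheses of Lemma 3. Substitute $\hat p=\hat f-K\hat q$ there, and use (9) and $s\ge\gamma$:
$$\tfrac{\gamma^2}6\|q\|_2^2\le C\log(1/h)\|f\|_2\|q\|_2+C\sqrt h\big(\|f\|_2^2+\gamma^{-4}\|q\|_2^2\big).$$
For small $c_1$, the last term in $\|q\|_2^2$ is absorbed on the left. Then $\|q\|_2\lesssim\gamma^{-3}\|f\|_2$, so
$$\|p\|_2\le S\|f\|_2,\qquad S=C\gamma^{-5}.\tag{10}$$

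**Step 3: finite horizons.** For $f$ supported on $t\ge0$, the equation $p=f-\tau\mathcal K\mathcal N(p)$ determines recursively a unique $p$ supported on $t\ge0$. Call $\tau$ *good* if $f\in\ell^2$ always implies $p\in\ell^2$. Write $\|\cdot\|_{[n]}$ for the $\ell^2$ norm over $0\le t\le n$. For good $\tau$, truncating $f$ and applying (10) gives
$$\|p\|_{[n]}\le S\|f\|_{[n]}\quad\text{for every }f\text{ and }n.\tag{11}$$

The value $0$ is good. Suppose $\tau$ is good, and let $\tau'\in[0,1]$ satisfy $|\tau'-\tau|\,S\|\mathcal K\|\le1/2$. The solution for $\tau'$ solves the equation for $\tau$ with input $f-(\tau'-\tau)\mathcal K\mathcal N(p)$. By (11), $\|p\|_{[n]}\le2S\|f\|_2$ for every $n$, so $\tau'$ is good. After finitely many such steps, (11) holds for $\tau=1$.

**Step 4: contraction.** Let $D=\|x_0-x_G\|$. Strong monotonicity gives $\|x^\circ-x_G\|\le D/(1+\Lambda/Q)\le D/4$, and hence $\|G(x^\circ)\|\le D$.

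Put $p_t=e^{\gamma t}(x_t-x^\circ)$ and $\xi_t=e^{\gamma t}(g_t-G(x_t))$, with $\xi_T=0$. On $0\le t\le T$, equation (8) becomes
$$p=u-\mathcal K\xi-\mathcal K\mathcal N(p),\qquad u_t=e^{\gamma t}\sum_{j>t}k_j\,G(x^\circ).$$
We have $\|u\|_2\le\|u\|_1\le\gamma^{-1}K(0)D\lesssim\gamma^{-3}D$. The error assumption gives $\|\xi_t\|\le Q^{-C_0}(\|p_t\|+e^{\gamma t}D)$. By (11),
$$\|p\|_{[T]}\lesssim\gamma^{-8}D+\gamma^{-7}Q^{-C_0}\|p\|_{[T]}+\gamma^{-8}Q^{-C_0}e^{\gamma T}D.$$
Recall that $1/\gamma\le Q^{O(1)}$ and $e^{-\gamma T}\le Q^{-C_0}$. For large $C_0$, the middle term is absorbed and
$$\|x_T-x^\circ\|\le e^{-\gamma T}\|p\|_{[T]}\le D/4.$$
Therefore $\|x_T-x_G\|\le D/2$. $\square$

### B.2 Proof of Theorem 2

Define
$$J^+=\min\{j:r_j\ge4L\},\qquad J^-=\max\{j:r_j\le\mu/15\},\qquad\alpha_j=\alpha(\varphi(r_j)).$$

**Step 1: the recursive solver.** We show by downward induction on $j\le J^+$ that, for $\delta\le1/4$, the call $\mathrm{Solve}(j,c,w,\delta)$ returns $y$ with
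$$\|y-y^\star\|\le\delta\|w-y^\star\|,\qquad y^\star=R_{r_j}(c).\tag{12}$$
We also show that it uses at most $U_j\log(1/\delta)$ evaluations, where $U_j\ge1$ and
$$U_{J^+}\lesssim1,\qquad U_j\lesssim Q_j^{\alpha_j}(\log Q_j)^{14}\,U_{j+1}.\tag{13}$$

*Line 1 is correct whenever it returns.* The projection formula gives
$$F(y_n)-F(y_{n-1})\in F(y_n)+r_j(y_n-c)+N_{\mathcal X}(y_n).$$
The operator on the right is $r_j$-strongly monotone, with zero $y^\star$. So the test implies $\|y_n-y^\star\|\le\frac\delta2\|y_n-w\|$, and the triangle inequality gives (12).

*Line 1 returns when $j=J^+$.* The iteration is then a $\frac12$-contraction with fixed point $y^\star$. Hence
$$\|F(y_n)-F(y_{n-1})\|/r_j\le\tfrac32\,2^{-n}\|w-y^\star\|\le\tfrac{3\delta}{16}\|w-y^\star\|.$$
Since $\|y_n-w\|\ge\frac12\|w-y^\star\|$, the test passes.

*Line 3 is correct whenever it returns.* Let $j<J^+$, and let $G$ be the map (4) with $r=r_j$ and $Q=Q_j$. The inner call is warm-started at $x$, so the induction hypothesis gives
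$$\|g(x)-G(x)\|\le Q_j^{-C_0}\|G(x)\|\le\tfrac13\|G(x)\|.$$
By Lemma 1, $\|G(x)\|\le\|x-y^\star\|\le Q_j\|G(x)\|$. The test therefore implies $\|G(y)\|\le(\delta/Q_j)\|G(w)\|$, which gives (12).

*Line 3 returns once $\varphi\ge\varphi(r_j)$.* For such $\varphi$, Theorem 1 applies and gives $\|y-y^\star\|\le\frac{\delta}{4Q_j^2}\|w-y^\star\|$. Thus $\|G(y)\|\le\frac\delta{4Q_j}\|G(w)\|$, and the test passes.

*Cost.* Every angle tried is at most $\varphi(r_j)+\pi/(2\log Q_j)$, so $Q_j^{\alpha(\varphi)}\lesssim Q_j^{\alpha_j}$. The number of inner calls is therefore $O\big(Q_j^{\alpha_j}(\log Q_j)^{13}\log(1/\delta)\big)$. Each costs at most $C_0U_{j+1}\log Q_j$ evaluations. This proves (13).

**Step 2: multiplying the levels.** Let $\Xi=\sqrt{\log\kappa\log\log\kappa}$. Since $r_0\in[\mu,2L]$ and $\sum_{0\le i\le n}\log Q_i\gtrsim n^2\log n$, we have
$$J^+,\ |J^-|\lesssim\sqrt{\log\kappa/\log\log\kappa},\qquad\log Q_j\lesssim\Xi\quad\text{for }J^-\le j\le J^+.$$
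The constants and logarithmic factors in (13) therefore multiply to $e^{O(\Xi)}$. For the main factors, monotonicity of $\alpha(\varphi(r))$ gives
$$\sum_{j=J^-}^{J^+-1}\alpha_j\log Q_j\le\int_{r_{J^-}}^{r_{J^+}}\alpha(\varphi(r))\frac{dr}r+\sum_{j=J^-}^{J^+-1}(\alpha_j-\alpha_{j+1})\log Q_j.$$
The last sum is $O(\Xi)$, because its coefficients are nonnegative and total at most $1/2$. The integral is $\log\Gamma(\Omega)+O(\Xi)$, because $\log(\mu/r_{J^-})$ and $\log(r_{J^+}/L)$ are $O(\Xi)$. Hence
$$U_j\le\Gamma(\Omega)e^{O(\Xi)}\quad\text{for all }J^-\le j\le0.\tag{14}$$

**Step 3: the outer loop.** In phase $j$, (12) shows that $\|y-z\|$ lies within a factor $1\pm\frac1{16}$ of $\|z-R_{r_j}(z)\|$. Each accepted step halves $\|y-z\|$. By (3) and $r_j\le2L$, after $k$ accepted steps in a phase, $\|z-x^\star\|$ is at most $4\kappa2^{-k}$ times its value at the start of that phase.

Phase $J^-$ never ends. There, (3) and (12) give $\|y-x^\star\|\le\frac18\|z-x^\star\|$, so
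$$\|y'-y\|\le\tfrac{17}{128}\|z-x^\star\|\le\tfrac12\big(\tfrac{15}{16}\big)^2\|z-x^\star\|\le\tfrac12\|y-z\|.$$

There are thus at most $H=|J^-|+1$ phases. In each phase, all but at most two calls are accepted steps. After $n$ calls,
$$\|z-x^\star\|\le(16\kappa)^H2^{-n}\|x_0-x^\star\|.$$
So $n\lesssim\log(1/\varepsilon)+H\log\kappa$ calls suffice, and projecting $z$ does not increase its error. Multiplying by (14) completes the proof. $\square$

### B.3 Proof of Theorem 3

**Step 1: growth of polynomials.** We show that every polynomial $p$ of degree at most $T$ satisfies
$$|p(0)|\le e^{T\zeta}\max_\Omega|p|,\qquad\zeta=e^{C\sqrt{\log\kappa}}/\Gamma(\Omega).\tag{15}$$
Normalize $\max_\Omega|p|=1$ and let $u=\max\{\log|p|,0\}$. This function is continuous and subharmonic, and it vanishes on $\Omega$. For $0<t\le L/2$, define the nonincreasing function
$$\psi(t)=\max\{|\arg(z-\mu)|:z\in\Omega,\ |z-\mu|\ge t\}.$$
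By convexity and symmetry, $\Omega$ contains both straight sides of the circular sector
$$S_t=\{\mu+t'e^{i\vartheta}:0<t'<t,\ \psi(t)<\vartheta<2\pi-\psi(t)\}.$$
Let $u^*(t)$ be the maximum of $u$ on the arc of $S_t$.

A power map with exponent $\alpha(\psi(t))$ takes $S_t$ onto the unit half-disc. At a point $\xi$ of the half-disc, the semicircle has harmonic measure $\frac2\pi\arg\frac{1+\xi}{1-\xi}\le\frac4\pi|\xi|$. For $t'<t$, the arc of $S_{t'}$ lies in the closure of $S_t$. The maximum principle thus gives
$$u^*(t')\le\tfrac4\pi(t'/t)^{\alpha(\psi(t))}\,u^*(t).\tag{16}$$

We next bound $u^*(L/2)$. Bernstein's growth inequality says that a polynomial of degree at most $T$, bounded by 1 on $[-1,1]$, is at most $(|\xi|+\sqrt{|\xi|^2+1})^T$ in modulus at any $\xi\in\mathbb C$. Map a straight side of $S_{L/2}$ affinely onto $[-1,1]$. The arc then lies in $|\xi|\le3$, so $u^*(L/2)\le2T$.

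Let $n=\lceil\sqrt{\log\kappa}\rceil$, $\theta=(\kappa/2)^{1/n}$ and $t_i=\mu\theta^i$. The origin lies on the arc of $S_{t_0}$. Iterating (16) gives
$$u(0)\le2T\,(4/\pi)^n\exp\Big(-\log\theta\sum_{i=1}^n\alpha(\psi(t_i))\Big).\tag{17}$$

To compare $\psi$ with $\varphi$, take $r\ge\theta t_i$ and $z\in\Omega$.

- If $|z-\mu|\ge t_i$, then $|\arg(z+r)|\le|\arg(z-\mu)|\le\psi(t_i)$.
- Otherwise, $|\arg(z+r)|\le t_i/r\le1/\theta$.

So $\varphi(r)\le\psi(t_i)+1/\theta$. The intervals $[\theta t_i,\theta^2t_i]$, $1\le i\le n$, cover $[\mu,L]$ except for a set of logarithmic length at most $2\log\theta+\log2$. Therefore
$$\log\Gamma(\Omega)\le\log\theta\sum_{i=1}^n\alpha(\psi(t_i))+\frac{n\log\theta}{\theta}+2\log\theta+\log2.$$
The last three terms are $O(\sqrt{\log\kappa})$. Together with (17), this proves (15).

**Step 2: a hard matrix.** Let $\mathcal P$ be the set of real polynomials of degree at most $T$ with $p(0)=1$. The quantity $\int|p|^2d\sigma$ is convex in $p$. It is linear and weakly continuous in the probability measure $\sigma$ on the compact set $\Omega$. By Sion's minimax theorem and (15), some $\sigma$ satisfies
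$$\int|p|^2d\sigma\ge e^{-2T\zeta}\quad\text{for all }p\in\mathcal P.$$
Only finitely many moments of $\sigma$ matter, so by Carathéodory's theorem we may take $\sigma=\sum_k\sigma_k\delta_{z_k}$ with finite support.

Let $A_0\in\mathbb R^{N\times N}$ be block diagonal, with $k$-th block the real $2\times2$ matrix of multiplication by $z_k$. Let $v$ have $k$-th block $(\sqrt{\sigma_k},0)$. Then $A_0$ is normal with spectrum in $\Omega$, $\|v\|=1$, and
$$\|p(A_0)v\|\ge e^{-T\zeta}\quad\text{for all }p\in\mathcal P.\tag{18}$$

**Step 3: a resisting oracle.** Let $V_t=\operatorname{span}\{A_0v,\dots,A_0^tv\}$ and $n_t=\dim V_t$, with $V_0=\{0\}$. Choose orthonormal coordinates on $\mathbb R^N$ in which the first $n_t$ basis vectors span $V_t$ for every $t$.

Take $d=N+T+1$. For $U\in\mathbb R^{d\times N}$ with orthonormal columns, put
$$A=UA_0U^\top+\mu(I-UU^\top),\qquad x^\star=Uv.$$
The matrix $A$ is normal with spectrum in $\Omega$.

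We choose $U$ as the algorithm runs. At the $t$-th query $x_t$, choose the columns with indices in $(n_{t-1},n_t]$ orthogonal to the earlier columns and to $x_1,\dots,x_t$. After the output $\hat x$, choose the remaining columns orthogonal to the earlier columns, to all queries and to $\hat x$.

With these choices, $U^\top x_t\in V_{t-1}$, so $A_0(U^\top x_t-v)\in V_t$. The answer
$$F(x_t)=UA_0(U^\top x_t-v)+\mu(x_t-UU^\top x_t)$$
therefore depends only on columns already chosen, and all answers agree with the final operator.

Finally, $U^\top\hat x\in V_T$, so $v-U^\top\hat x=p(A_0)v$ for some $p\in\mathcal P$. By (18),
$$\varepsilon\ge\|\hat x-x^\star\|\ge\|U^\top\hat x-v\|\ge e^{-T\zeta}.$$
Hence $T\ge\zeta^{-1}\log(1/\varepsilon)$. $\square$

## Appendix C: The Rates in Table 1

In each example, the parameter $L$ is within a constant factor of $\max_\Omega|z|$. This changes $\Gamma$ only by a constant factor.

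**Segment, rectangle, ellipse and disc.** Suppose that $\tan\varphi(r)\asymp(r_c/r)^\sigma$ on $[\mu,L]$, with $\sigma\in\{1/2,1\}$ and $r_c\le L$. Then
$$\alpha(\varphi(r))=1-O\big((r/r_c)^\sigma\big)\ \text{ for }r\le r_c,\qquad\alpha(\varphi(r))=\tfrac12+O\big((r_c/r)^\sigma\big)\ \text{ for }r\ge r_c.$$
Both error terms have bounded integral against $dr/r$, so $\Gamma\asymp\sqrt\kappa+\sqrt{Lr_c}/\mu$.

- The rectangle has $\tan\varphi(r)=B/(\mu+r)$, so $r_c=B$.
- The ellipse has $\tan\varphi(r)=B/\sqrt{(\mu+r)(L+r)}$, so $r_c=B^2/L$.
- The segment and the disc are the ellipses with $B=0$ and $B\asymp L$.

**Sector.** For $\Omega=\{\mu+te^{i\vartheta}:0\le t\le L,\ |\vartheta|\le\varphi\}$, we have $\varphi(r)=\varphi-O(r/L)$ on $[\mu,L]$. Hence $\Gamma\asymp\kappa^{\alpha(\varphi)}$.

**Spiral hull.** Let $\Omega$ be the convex hull of the points $\mu+\mu\kappa^te^{\pm i\pi(1-t)/2}$, $t\in[0,1]$. View it from $-r$, with $r=\mu\kappa^t$. Points with parameter below $t-(\log\kappa)^{-1/2}$ appear at angle $o(1)$. Points with parameter above $t+(\log\kappa)^{-1/2}$ appear at their angle from $\mu$, up to $o(1)$. No point appears at a larger angle than it does from $\mu$.

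Thus $\varphi(\mu\kappa^t)=\pi(1-t)/2+o(1)$ uniformly in $t$, and
$$\frac{\log\Gamma(\Omega)}{\log\kappa}\longrightarrow\int_0^1\frac{dt}{1+t}=\ln2.$$
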